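\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
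\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Risk of Testing Dependency\\ of Unlabeled Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether two databases, with $n$ and $m$ rows, are independent or contain $k$ hidden pairs of rows drawn from a known joint distribution $P$. We determine the Bhattacharyya distance between the two hypotheses, and hence the exponent of the optimal risk, up to universal constant factors. This holds for all $n$, $m$ and $k$, with no assumption on $P$. The answer is a spectral functional of the likelihood kernel, minimized over all smaller kernels. From it we derive explicit necessary and sufficient conditions for weak and strong detection, along arbitrary sequences of distributions. For the model of Paslev and Huleihel, in which $n=m=k$ and each row has $d$ independent features, the conditions involve a single feature. They replace the spectral conditions of Paslev and Huleihel and of Jiao, Wu and Xu, which are not tight in general. Our results also settle questions of the latter authors on weak detection, on highly unbalanced databases, and on partial overlap.
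\end{abstract}

\section{Introduction}\label{sec:intro}

Record linkage and de-anonymization both start from two collections of records that share no identifiers. Before trying to match the records, one would like to know whether the collections are related at all. This is a hypothesis testing problem. Under the null the two databases are independent. Under the alternative their rows form dependent pairs, and the pairing is hidden. The model is known as the broken sample problem \cite{DFG71,BH05} and as database alignment \cite{CMK18,DCK19}.

For Gaussian databases, detection was studied in \cite{KN22,EH23,EH24}. Paslev and Huleihel \cite{PH23} considered general distributions, with $n$ rows and $d$ independent features per row. Let $\lambda_0=1,\lambda_1,\ldots$ be the eigenvalues of the likelihood kernel of one feature. Their main theorem says that weak detection (beating a random guess) is impossible if
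\begin{equation}\label{eq:PH}
d\sum_{i\ge1}\frac{\lambda_i^2}{1-\lambda_i^2}\to0 .
\end{equation}
They gave related conditions that rule out strong detection (vanishing error). They also analyzed three tests, whose guarantees match the lower bounds in some examples.

The strongest general results we know of are due to Jiao, Wu and Xu \cite{JWX25}, who build on Bai and Hsing \cite{BH05}. For databases of equal size, they rule out strong detection when the $\chi^2$-information of a matched pair is bounded and its maximal correlation stays away from one. They prove the converse when the distribution does not depend on $n$, extend these results to proportional sizes, and settle the Gaussian and Bernoulli models. For general distributions that depend on $n$, their tests need moment conditions on the singular functions of the kernel. They leave open whether $\sum_{i\geq1}\lambda_i^2=\Omega(1)$ suffices for weak detection \cite[Section 2.4]{JWX25}. They also ask what happens when the sizes are highly unbalanced, or when the databases overlap only in part \cite[Section 6]{JWX25}.

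In this paper we characterize the optimal risk for every distribution, all sizes and all overlaps. Theorem~\ref{th:main} gives its exponent up to universal constants. Corollaries~\ref{cor:gen} and~\ref{cor:prod} turn this into necessary and sufficient conditions for weak and strong detection. The spectrum of the likelihood kernel can be dominated by events too rare to appear in the data, so the kernel must first be reduced on such events. We choose the reduction by a convex program. The main point of the proof is that the optimality conditions of this program produce a test, which succeeds whenever the resulting lower bound fails.

We briefly mention other related work, and the sources of our techniques. Partial overlap was studied for Gaussian databases in \cite{EH24}, an unknown linear dependency in \cite{GWX26}, and analogous problems on graphs in \cite{WXY23,OPH24}. Our second moment calculation adapts the cycle decompositions of \cite{BH05,WXY23,PH23,JWX25} and the cycle index argument of \cite{BH05,JWX25}. Truncated second moments appear in \cite{KN22,WXY23}. Tests that compare sums of functions of the rows appear in \cite{EH24,JWX25}. To analyze them without moment conditions, we combine Fourier inversion with the Brascamp--Lieb inequality, an idea taken from \cite{Ball89,RV15}. The Hellinger distance to a sparse mixture, which governs weak detection here, is familiar from the detection of sparse mixtures \cite{Ing97,DJ04,CW14}.

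\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\mathbb{S}_n$ for the set of permutations of $[n]$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The total variation distance is $d_{\s{TV}}$, and $d^2_{\s H}(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$. The positive semidefinite order is $\preceq$. Logarithms are natural.

\section{Setup and Learning Problem}\label{sec:model}

\paragraph{Setup.} Let $P$ be any probability measure on a product $\calX\times\calY$ of measurable spaces. Let $\mu$ and $\nu$ be its marginals, and let $Q\triangleq\mu\times\nu$. We observe $\s X=(X_1,\ldots,X_n)$ and $\s Y=(Y_1,\ldots,Y_m)$, with $X_i\sim\mu$ and $Y_j\sim\nu$. Fix $1\le k\le\min\{n,m\}$. A $k$-matching is a set of $k$ vertex-disjoint edges in $[n]\times[m]$. We test
\begin{equation}\label{eq:test}
\begin{aligned}
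\calH_0&:\ \text{all rows are independent},\\
\calH_1&:\ (X_i,Y_j)_{(i,j)\in\pi}\stackrel{\mathrm{i.i.d.}}{\sim}P,\ \text{ for some $k$-matching }\pi .
\end{aligned}
\end{equation}
Under $\calH_1$, each unmatched row is independent of all other rows. The model of \cite{PH23} has $n=m=k$ and $P=p^{\otimes d}$, and the model of \cite{JWX25} has $k=m$. We put
\[
\theta\triangleq\frac{k}{nm},\qquad \alpha\triangleq\frac{k^2}{nm}.
\]
Let $L$ be the $Q$-density of the absolutely continuous part of $P$, and let $\delta\triangleq1-\E_QL$ be the mass of the singular part.

\paragraph{Learning problem.} Let $\pr_0$ and $\pr_{1|\pi}$ be the laws of the data under the two hypotheses. The risk of a test $\phi$ and the minimax risk are
\[
\s R(\phi)\triangleq\pr_0[\phi=1]+\max_\pi\pr_{1|\pi}[\phi=0],\qquad \s R^\star\triangleq\inf_\phi\s R(\phi).
\]
Limits are taken along an arbitrary sequence of parameters $(P,n,m,k)$.

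\begin{definition}
A sequence is admissible for strong detection if $\s R^\star\to0$. It is admissible for weak detection if $\limsup\s R^\star<1$.
\end{definition}

Let $\pr_1$ be the average of $\pr_{1|\pi}$ over a uniform $k$-matching. The likelihood ratio test between $\pr_0$ and $\pr_1$ is invariant under reordering the rows, so $\s R^\star=1-d_{\s{TV}}(\pr_0,\pr_1)$. We work with the Bhattacharyya distance
\[
\s B\triangleq-\log\int\sqrt{\dd\pr_0\,\dd\pr_1}\in[0,\infty].
\]
It is additive over product measures and cannot increase when the data are processed. Le Cam's inequalities read
\begin{equation}\label{eq:lecam}
\tfrac12e^{-2\s B}\le1-\sqrt{1-e^{-2\s B}}\le\s R^\star\le e^{-\s B}.
\end{equation}
Thus $\s R^\star\to0$ if and only if $\s B\to\infty$, and $\s R^\star\to1$ if and only if $\s B\to0$. The terms ``lower bound'' and ``upper bound'' in our headings refer to the risk.

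\section{Main Results}\label{sec:main}

We first state the characterization and its consequences, and then describe the tests. Let $\calM$ be the set of kernels $M\in L^2(Q)$ with $0\le M\le L$. Such a kernel defines a Hilbert--Schmidt operator $g\mapsto\E_{Y\sim\nu}[M(\cdot,Y)g(Y)]$ from $L^2(\nu)$ to $L^2(\mu)$. Denote its singular values, padded with zeros, by $s_0(M)\ge s_1(M)\ge\cdots$. They are at most one, because
\[
|\E_Q[M(X,Y)f(X)g(Y)]|\le\E_P|f(X)g(Y)|\le\|f\|\,\|g\| .
\]
Define
\begin{equation}\label{eq:V}
\s V\triangleq\inf_{M\in\calM}\bigg\{k\log\frac1{\E_QM}+\sum_{i\ge1}\log\frac1{1-\alpha s_i^2(M)}\bigg\}.
\end{equation}

\begin{theorem}[Optimal risk]\label{th:main}
There is a universal constant $c>0$ such that, for every $P$ and all $1\le k\le\min\{n,m\}$,
\[
c\,\s V\le\s B\le\tfrac32\s V,\qquad\text{and hence}\qquad \tfrac12e^{-3\s V}\le\s R^\star\le e^{-c\s V}.
\]
In particular, a sequence is admissible for strong detection if and only if $\s V\to\infty$, and for weak detection if and only if $\liminf\s V>0$.
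\end{theorem}

When $\delta=0$ and $L\in L^2(Q)$, write $\lambda_i=s_i(L)$. Then $\lambda_1$ is the maximal correlation, and $\sum_{i\ge1}\lambda_i^2=\E_Q(L-1)^2$ is the $\chi^2$-information. The lower bounds of \cite{BH05,PH23,JWX25} correspond to the choice $M=L$.

The infimum in \eqref{eq:V} is controlled by two simpler quantities. The first is a truncated $\chi^2$-information,
\begin{equation}\label{eq:K}
\s K\triangleq\E_Q\min\big\{\alpha(L-1)^2,\ k|L-1|\big\}+k\delta .
\end{equation}
For $t\ge-1$, the identity $\sqrt{1+t}-1=t/(1+\sqrt{1+t})$ gives
\begin{equation}\label{eq:sqrt}
\tfrac16\min\{t^2,|t|\}\le(\sqrt{1+t}-1)^2\le\min\{t^2,|t|\}.
\end{equation}
Taking $t=\theta(L-1)$, we get
\begin{equation}\label{eq:hell}
\s K/6\le nm\cdot d_{\s H}^2\big(Q,(1-\theta)Q+\theta P\big)\le\s K .
\end{equation}
The two measures in \eqref{eq:hell} are the laws of $(X_1,Y_1)$ under $\pr_0$ and $\pr_1$. So $\s K$ measures the information that the $nm$ pairs $(X_i,Y_j)$ would carry if they were independent.

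For the second quantity, let $\Omega$ be the disjoint union of $\calX$ and $\calY$. A function on $\Omega$ is a pair of functions, one on $\calX$ and one on $\calY$. For measurable $F:\Omega\to\R^r$, put
\begin{align*}
\Sigma(F)&\triangleq k\Cov_\mu(F(X)),\\
\calE(F)&\triangleq k\,\E_P\|F(X)-F(Y)\|^2+(n-k)\E_\mu\|F\|^2+(m-k)\E_\nu\|F\|^2,
\end{align*}
and define
\begin{equation}\label{eq:G}
\s G\triangleq\sup_{F:\Omega\to[-1,1]}\frac{\Sigma(F)}{1+\calE(F)} .
\end{equation}
This is a finite-sample version of $1/(1-\lambda_1^2)$. The added $1$ in the denominator discounts functions supported on events of probability $O(1/k)$. We have
\begin{equation}\label{eq:Gbounds}
\s G\le\min\Big\{k,\ \frac1{1-\lambda_1^2},\ \frac2{1-\sqrt\alpha}\Big\}.
\end{equation}
The first bound holds since $|F|\le1$, and the second by the definition of maximal correlation. For the third, use $\E_\mu F^2\le2\E_P(F(X)-F(Y))^2+2\E_\nu F^2$ and $\max\{n,m\}\ge k/\sqrt\alpha$.

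\begin{theorem}[Explicit lower bounds]\label{th:LB}
If $\s K<1/4$, then $\s B\le66\,\s K$. If $\s K\le k/2$, then $\s B\le C\,\s K\log(2+\s G)$.
\end{theorem}

In the other direction, Theorems~\ref{th:prod} and~\ref{th:emb} below imply that we always have
\begin{equation}\label{eq:UB}
\s B\ge\max\big\{c\,\s K,\ \tfrac14\log(1+\s G)-C\big\}.
\end{equation}
By \eqref{eq:Gbounds}, $\s B$ is therefore of order $\s K$ whenever $\s K\le k/2$ and one of $\alpha,\lambda_1$ stays away from one. The thresholds follow without any such restriction on $\alpha$ or $\lambda_1$.

\begin{corollary}[Detection thresholds]\label{cor:gen}
For every sequence $(P,n,m,k)$:
\begin{enumerate}
\item $\s R^\star\to1$ if and only if $\s K\to0$. Weak detection is possible if and only if $\liminf\s K>0$.
\item If $k\to\infty$, then strong detection is possible if and only if $\s K+\s G\to\infty$.
\end{enumerate}
\end{corollary}

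In the model of \cite{PH23}, it is enough to look at one feature.

\begin{corollary}[Independent features]\label{cor:prod}
Let $n=m=k$ and $P=p^{\otimes d}$, where $p$ is arbitrary and may depend on $n$ and $d$. Let $\s K_1$ and $\s G_1$ be the quantities \eqref{eq:K} and \eqref{eq:G} with $p$ in place of $P$.
\begin{enumerate}
\item $\s R^\star\to1$ if and only if $d\s K_1\to0$. Weak detection is possible if and only if $\liminf d\s K_1>0$.
\item If $\max\{n,d\}\to\infty$, then strong detection is possible if and only if $d\s K_1+\s G_1\to\infty$.
\end{enumerate}
\end{corollary}

Let $\lambda_i$ now refer to $p$. Since $\s K_1\le\sum_{i\ge1}\lambda_i^2$ and $\s G_1\le1/(1-\lambda_1^2)$, Corollary~\ref{cor:prod} contains the condition \eqref{eq:PH}, as well as the strong detection lower bounds of \cite{PH23,JWX25} for this model. It also answers the question of \cite{JWX25} on weak detection, for which we may take $d=1$. The condition $\sum_{i\ge1}\lambda_i^2=\Omega(1)$ suffices if $L=O(n)$, because then $\s K$ has the order of $\sum_{i\ge1}\lambda_i^2$. The next example shows that it does not suffice in general.

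\begin{example}[Categorical databases]\label{ex:cat}
Let $n=m=k$. Under $p$, let $X$ be uniform on $[D]$, with $D\ge2$. Let $Y=X$ with probability $\rho$, and otherwise let $Y$ be an independent uniform symbol. The kernel is $1+\rho(D\Ind\{x=y\}-1)$, so $\lambda_1=\cdots=\lambda_{D-1}=\rho$, and
\[
\s K_1=\tfrac1D\min\{\rho^2(D-1)^2,\ n\rho(D-1)\}+(1-\tfrac1D)\rho^2\asymp\min\{\rho^2D,\rho n\}.
\]
Also $\s G_1\asymp\min\{n,1/(1-\rho)\}$. The upper estimate is \eqref{eq:Gbounds}. For the lower one, let $F$ be, on both sides, the indicator of a set of probability in $[1/3,2/3]$. Corollary~\ref{cor:prod} now gives both thresholds for all $(n,d,D,\rho)$. For instance, let $d=1$ and $D=n^4$. The spectral conditions fail as soon as $\rho\gg n^{-2}$. Yet $\s R^\star\to1$ for $\rho\ll n^{-1}$, and $\s R^\star\to0$ for $\rho\gg n^{-1}$.
\end{example}

\begin{example}[Gaussian databases with partial overlap]\label{ex:gauss}
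Let $P=p^{\otimes d}$, where $p$ is the standard bivariate normal law with correlation $\rho\to0$. Let $N=nm\to\infty$, $k=N^{\beta+o(1)}$ and $d\rho^2=(\gamma+o(1))\log N$, with fixed $\beta\in(0,1/2]$ and $\gamma>0$. Put
\[
\s K'\triangleq k\,\E_P\min\{\theta L,1\}=\E_Q\min\{\alpha L^2,kL\}.
\]
Splitting according to whether $L\le2$ shows that $\s K\le\s K'+\alpha$ and $\s K'\le4\s K+4\alpha$. For each fixed real $s$, a Gaussian integral gives
\[
\log\E_PL^s=-\tfrac d2\big[s\log(1-\rho^2)+\log(1-s^2\rho^2)\big]=\big(\tfrac\gamma2s(1+s)+o(1)\big)\log N .
\]
By the G\"artner--Ellis theorem, $\log L/\log N$ satisfies under $P$ a large deviation principle with speed $\log N$ and rate $(x-\gamma/2)^2/(2\gamma)$. Varadhan's lemma then gives $\s K'=N^{\eta+o(1)}$, where
\begin{align*}
\eta&=\beta+\max_x\Big[\min\{x-1+\beta,0\}-\frac{(x-\gamma/2)^2}{2\gamma}\Big]\\
&=\begin{cases}
2\beta-1+\gamma,&\gamma\le\frac23(1-\beta),\\
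\beta-(1-\beta-\gamma/2)^2/(2\gamma),&\frac23(1-\beta)\le\gamma\le2(1-\beta),\\
\beta,&\gamma\ge2(1-\beta).
\end{cases}
\end{align*}
If $\beta<1/2$, then $\alpha\to0$. By Corollary~\ref{cor:gen}, $\s R^\star\to1$ for $\gamma<\gamma^\star$ and $\s R^\star\to0$ for $\gamma>\gamma^\star$, where
\[
\gamma^\star=\begin{cases}1-2\beta,&1/4\le\beta<1/2,\\ 2(1-\sqrt\beta)^2,&0<\beta\le1/4.\end{cases}
\]
Up to a change of parameters, this is the boundary of \cite{Ing97,DJ04} for sparse normal mixtures. The choice $M=L$ gives impossibility only up to $\gamma=1-2\beta$, which is not tight for $\beta<1/4$. Whenever $0<\eta<\beta$, including the case $n=m=k$, Theorem~\ref{th:LB}, \eqref{eq:UB} and $\s G\le k$ also give $\log(1/\s R^\star)=N^{\eta+o(1)}$.
\end{example}

We next describe the three tests behind the upper bounds. For $n=m=k$, the likelihood ratio is the normalized permanent of the matrix $(L(X_i,Y_j))$. The first test replaces it by the product of the column averages. In general, let
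\[
W(y)\triangleq\theta\sum_{i=1}^n\big(L(X_i,y)-1\big),\qquad
\phi_{\s{prod}}\triangleq\Ind\Big\{\prod_{j=1}^m\big(1+W(Y_j)\big)\ge1\Big\}.
\]
This test needs $nm$ evaluations of $L$ and has no tuning parameter.

\begin{theorem}[Product test]\label{th:prod}
If $P\ll Q$, then $\s R(\phi_{\s{prod}})\le2e^{-\s K/464}$. For every $P$, we have $\s B\ge\s K/3000$.
\end{theorem}

The second test embeds the rows in $\R^r$. It is the likelihood ratio test based on a noisy version of $\sum_iF(X_i)-\sum_jF(Y_j)$.

\begin{theorem}[Embedding test]\label{th:emb}
For every $r\ge1$ and every measurable $F:\Omega\to\R^r$ with $\|F\|\le1$ pointwise,
\[
\s B\ge\tfrac14\log\det\big(I+\Sigma(F)\big)-C\big(r+\calE(F)\big).
\]
\end{theorem}

The third test is needed only when $\s K>k/2$. Put
\begin{equation}\label{eq:M0}
M_0\triangleq\min\{L,1+1/\theta\},\qquad\kappa\triangleq\E_QM_0 .
\end{equation}
Let $\calG$ be the union of $\{L>1+1/\theta\}$ and a $Q$-null set carrying the singular part of $P$. Let $\phi_{\s{match}}=1$ exactly when the graph $\{(i,j):(X_i,Y_j)\in\calG\}$ contains a $\lceil k/2\rceil$-matching.

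\begin{theorem}[Matching test]\label{th:match}
For every $P$, we have $\s R(\phi_{\s{match}})\le2e^k\kappa^{k/2}$.
\end{theorem}

\section{Proofs of Lower Bounds}\label{sec:LB}

We first show that every kernel in $\calM$ gives a lower bound on the risk. We then construct a good kernel. We write $\E_0$ and $\E_1$ for expectations under $\pr_0$ and $\pr_1$.

\subsection{A bound on the second moment}

\begin{lemma}\label{lem:second}
We have $\s B\le\frac32\s V$.
\end{lemma}

\begin{proof}
Fix $M\in\calM$ with $\E_QM>0$, and write $s_i=s_i(M)$. For a uniform $k$-matching $\pi$, let
\[
\Lambda\triangleq\E_\pi\prod_{(i,j)\in\pi}M(X_i,Y_j).
\]
Then $\Lambda\,\dd\pr_0\le\dd\pr_1$ and $\E_0\Lambda=(\E_QM)^k$. By H\"older's inequality, $\E_0\Lambda\le(\E_0\sqrt\Lambda)^{2/3}(\E_0\Lambda^2)^{1/3}$. Hence
\begin{equation}\label{eq:holder}
e^{-\s B}\ge\E_0\sqrt\Lambda\ge(\E_QM)^{3k/2}(\E_0\Lambda^2)^{-1/2}.
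\end{equation}

Write $\Lambda^2$ as an average over two independent matchings $\pi$ and $\pi'$. Their union, as a multigraph, splits into vertex-disjoint paths and even cycles, where a double edge counts as a cycle. The expectation under $\pr_0$ factors over these components. Since $M\le L$, the integral of $M$ in either variable is at most one almost everywhere. Integrating out the vertices of a path from one end therefore gives a factor at most one. A cycle with $2\ell$ edges gives the factor
\[
\tr\big((MM^*)^\ell\big)=\sum_{i\ge0}s_i^{2\ell}\le1+t_\ell,\qquad t_\ell\triangleq\sum_{i\ge1}s_i^{2\ell}.
\]

Expand the product of the factors $1+t_\ell$ as a sum over sets of cycles. A set of cycles is the same as a pair of submatchings $\tau\subseteq\pi$ and $\tau'\subseteq\pi'$ that cover the same vertices. There are $\binom nj\binom mjj!$ matchings $\tau$ of size $j$. By symmetry, each lies in $\pi$ with probability $\binom kj/[\binom nj\binom mjj!]$. Given $\tau$, the matchings $\tau'$ on the same vertices correspond to permutations $\sigma\in\mathbb S_j$. An orbit $O$ of $\sigma$ corresponds to a cycle with $2|O|$ edges. Therefore
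\begin{align*}
\E_0\Lambda^2&\le\sum_{j=0}^k\frac{\binom kj^2}{\binom nj\binom mj}\cdot\frac1{j!}\sum_{\sigma\in\mathbb S_j}\prod_{O}t_{|O|}
\le\sum_{j\ge0}\frac{\alpha^j}{j!}\sum_{\sigma\in\mathbb S_j}\prod_Ot_{|O|}\\
&=\exp\Big(\sum_{\ell\ge1}\frac{\alpha^\ell t_\ell}\ell\Big)=\prod_{i\ge1}\frac1{1-\alpha s_i^2}.
\end{align*}
Here we used $\binom kj/\binom nj\le(k/n)^j$, the same bound for $m$, and the generating function of the cycle index of $\mathbb S_j$. Substitute this in \eqref{eq:holder} and take the infimum over $M$.
\end{proof}

\subsection{Auxiliary lemmata}

We start with the truncated kernel $M_0$ of \eqref{eq:M0}.

\begin{lemma}\label{lem:trunc}
We have $1-\kappa\le\s K/k$ and $\alpha\E_Q(M_0-1)^2\le\s K$. Moreover, for measurable $\zeta:\Omega\to[0,1]$, the kernel $M(x,y)=\zeta(x)M_0(x,y)\zeta(y)$ lies in $\calM$ and satisfies $\alpha\sum_{i\ge1}s_i^2(M)\le\s K$.
\end{lemma}

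\begin{proof}
Since $\alpha=k\theta$, the minimum in \eqref{eq:K} equals $k(L-1)$ on $\{L>1+1/\theta\}$. So $1-\kappa=\delta+\E_Q(L-1-1/\theta)_+\le\s K/k$. The second claim follows from $|M_0-1|=\min\{|L-1|,1/\theta\}$. Finally, $\sum_{i\ge1}s_i^2(M)$ is the squared $L^2(Q)$-distance from $M$ to the kernels of rank at most one. It is thus at most $\E_Q(M-\zeta(X)\zeta(Y))^2\le\E_Q(M_0-1)^2$.
\end{proof}

Truncation controls the sum of the squared singular values, but some of them may still be close to one. We choose $\zeta$ to push these down. The next lemma bounds the remaining cost by the determinant that appears in Theorem~\ref{th:emb}.

\begin{lemma}\label{lem:dual}
Suppose that $\s K\le k/2$. There are an integer $0\le r\le4\s K$ and a function $F:\Omega\to\R^r$, with $\|F\|\le1$ pointwise and $\calE(F)\le48r$, such that
\[
\s V\le44\,\s K+\log\det\big(I+\Sigma(F)\big).
\]
For $r=0$ the last term is zero.
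\end{lemma}

\begin{proof}
Let $\bar\mu$ be the measure on $\Omega$ that equals $\mu$ on $\calX$ and $\nu$ on $\calY$. Norms and inner products of scalar functions are those of $L^2(\bar\mu)$. For $\R^r$-valued functions, $\|\cdot\|$ is the pointwise Euclidean norm. For $M\in L^2(Q)$, let $A_M$ be the compact self-adjoint operator on $L^2(\bar\mu)$ with
\[
\ip f{A_Mf}=2\sqrt\alpha\,\E_Q[M(X,Y)f(X)f(Y)].
\]
Its positive eigenvalues are the nonzero numbers $\sqrt\alpha\,s_i(M)$, $i\ge0$. Put $A=A_{M_0}$, so that $\|A\|\le\sqrt\alpha\le1$.

\paragraph{Step 1: the large eigenvalues.} Let $\calU=\{f\in L^2(\bar\mu):\E_\mu f=0\}$, which has codimension one. Let $a_1,\ldots,a_r$ be all the eigenvalues, with multiplicity, of the compression of $A$ to $\calU$ that are at least $1/2$. Let $e_1,\ldots,e_r\in\calU$ be orthonormal eigenfunctions. Put
\[
\mathbf e=(e_1,\ldots,e_r)^T,\qquad\Gamma=\mathrm{diag}(1-a_1,\ldots,1-a_r),
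\]
so that $0\preceq\Gamma\preceq I/2$. The quadratic forms of $A$ and $A_{M_0-1}$ agree on $\calU$. Hence $A_{M_0-1}$ has at least $r$ eigenvalues that are at least $1/2$. By Lemma~\ref{lem:trunc}, $r\le4\s K$.

If $r=0$, set $q\equiv0$ and go to Step 4, where all terms involving $r\times r$ matrices are then absent. Assume now that $r\ge1$, which forces $\alpha\ge1/4$. For $f$ in the span of the $e_i$, we have $\frac12\|f\|^2\le\ip f{Af}\le2(\E_\mu f^2)^{1/2}\|f\|$. Since $\E_\mu f=0$, this gives
\begin{equation}\label{eq:cov}
\Cov_\mu(\mathbf e)\succeq I/16 .
\end{equation}
The measure $P'=P-M_0Q$ is nonnegative. So, for every $f\in L^2(\bar\mu)$,
\begin{align*}
\|f\|^2-2\E_Q[M_0f(X)f(Y)]&=\E_Q\big[M_0(f(X)-f(Y))^2\big]+\int\big(f(x)^2+f(y)^2\big)\dd P'\\
&\ge\tfrac12\E_P(f(X)-f(Y))^2 .
\end{align*}
It follows that $\ip f{(I-A)f}\ge(1-\sqrt\alpha)\|f\|^2+\frac14\E_P(f(X)-f(Y))^2$. Also $n,m\le k/\alpha$, so $n-k$ and $m-k$ are at most $4k(1-\alpha)\le8k(1-\sqrt\alpha)$. Therefore
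\begin{equation}\label{eq:energy}
\calE(f)\le8k\ip f{(I-A)f}\le16k\|f\|^2 .
\end{equation}

\paragraph{Step 2: a convex program.} For measurable $q:\Omega\to[0,1]$, let $S_q=\Gamma+\int q\,\mathbf e\mathbf e^T\dd\bar\mu$. Choose $q$ to minimize
\[
k\int q\,\dd\bar\mu-\log\det S_q .
\]
A minimizer exists, because the feasible set is weak-$*$ compact in $L^\infty(\bar\mu)$ and the objective is weak-$*$ lower semicontinuous. The objective is finite at $q\equiv1$. So, at the minimizer, $S\triangleq S_q$ satisfies $0\prec S\preceq\frac32I$.

Put $F_0=(kS)^{-1/2}\mathbf e$. Differentiating along the segment from $q$ to any feasible $q'$ gives $\int(q'-q)(1-\|F_0\|^2)\,\dd\bar\mu\ge0$. Hence, almost everywhere,
\begin{equation}\label{eq:kkt}
q>0\ \Longrightarrow\ \|F_0\|\ge1,\qquad\qquad\|F_0\|>1\ \Longrightarrow\ q=1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:qF}
k\int q\,F_0F_0^T\dd\bar\mu=S^{-1/2}(S-\Gamma)S^{-1/2}\preceq I .
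\end{equation}
Taking traces and using the first implication in \eqref{eq:kkt}, we get
\begin{equation}\label{eq:qmass}
k\int q\,\dd\bar\mu\le r .
\end{equation}

\paragraph{Step 3: the embedding.} Let $F=F_0\Ind\{\|F_0\|\le1\}$ and $F_1=F_0-F$. By \eqref{eq:qF} and the second implication in \eqref{eq:kkt}, $k\int F_1F_1^T\dd\bar\mu\preceq I$. Applying \eqref{eq:energy} to each coordinate gives
\[
\calE(F_0)\le8\tr(S^{-1}\Gamma)\le8r,\qquad\calE(F_1)\le16r .
\]
Thus $\calE(F)\le2\calE(F_0)+2\calE(F_1)\le48r$. By \eqref{eq:cov},
\[
S^{-1}/16\preceq\Sigma(F_0)\preceq2\Sigma(F)+2\Sigma(F_1)\preceq2\big(I+\Sigma(F)\big),
\]
and so
\begin{equation}\label{eq:det}
-\log\det S\le r\log32+\log\det\big(I+\Sigma(F)\big).
\end{equation}

\paragraph{Step 4: the kernel.} Let $\zeta=(1+q)^{-1/2}$ and $M(x,y)=\zeta(x)M_0(x,y)\zeta(y)$. We bound the two terms of \eqref{eq:V} for this $M$.

By Lemma~\ref{lem:trunc}, $\E_QM\ge\kappa/2\ge1/4$. Since $1-\zeta(x)\zeta(y)\le(q(x)+q(y))/2$, the same lemma and \eqref{eq:qmass} give
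\[
1-\E_QM\le\frac{\s K}k+\frac12\int q\,\dd\bar\mu\le\frac{3\s K}k .
\]
As $\log(1/x)\le2(1-x)$ on $[1/4,1]$, the first term of \eqref{eq:V} is at most $6\s K$.

For the second term, take $f\in\calU$. Write $f=z^T\mathbf e+f_\perp$, where $z\in\R^r$ and $f_\perp\in\calU$ is orthogonal to all the $e_i$. By the choice of the $e_i$, and since $q\le1$,
\[
\ip f{(I-A)f}\ge z^T\Gamma z+\tfrac12\|f_\perp\|^2,\qquad
\int q\,(z^T\mathbf e)^2\dd\bar\mu\le2\int qf^2\dd\bar\mu+2\|f_\perp\|^2 .
\]
Let $g=f/\zeta$. Then $\|g\|^2\le2(\|z\|^2+\|f_\perp\|^2)$, and the last two inequalities give
\begin{equation}\label{eq:form}
\ip g{(I-A_M)g}=\ip f{(I-A)f}+\int qf^2\dd\bar\mu\ge\tfrac16\big(z^TSz+\|f_\perp\|^2\big).
\end{equation}
Let $\sigma_1\le\cdots\le\sigma_r\le3/2$ be the eigenvalues of $S$, and put $b_i=\sqrt\alpha\,s_i(M)$. For $1\le i\le r$, require $z$ to be orthogonal to the first $i-1$ eigenvectors of $S$. The corresponding functions $g$ form a subspace of codimension $i$ in $L^2(\bar\mu)$. On it, \eqref{eq:form} is at least $\frac1{12}\min\{\sigma_i,1\}\|g\|^2\ge\frac{\sigma_i}{18}\|g\|^2$. If $b_i>0$, it is the $(i+1)$st largest eigenvalue of $A_M$, so the min-max principle gives $1-b_i\ge\sigma_i/18$. This is also true if $b_i=0$. Requiring $z=0$ shows in the same way that $1-b_i\ge1/12$ for $i>r$.

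Use $1-b_i^2\ge1-b_i$ for all $i$, and $-\log(1-b_i^2)\le b_i^2/(1-b_i^2)$ for $i>r$. With Lemma~\ref{lem:trunc}, we obtain
\[
\sum_{i\ge1}\log\frac1{1-b_i^2}\le\sum_{i=1}^r\log\frac{18}{\sigma_i}+12\sum_{i>r}b_i^2\le r\log18-\log\det S+12\s K .
\]
By \eqref{eq:det}, $\s V\le18\s K+r\log576+\log\det(I+\Sigma(F))$. Finally, $r\log576\le26\s K$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:LB}}

In both cases $\s K\le k/2$, so we may take $r$ and $F$ from Lemma~\ref{lem:dual}. If $r=0$, which must be the case when $\s K<1/4$, then Lemma~\ref{lem:second} gives $\s B\le66\s K$. If $r\ge1$, apply \eqref{eq:G} to each coordinate of $F$. This gives $\tr\Sigma(F)\le\s G(r+\calE(F))\le49r\s G$. By concavity of the logarithm,
\[
\log\det\big(I+\Sigma(F)\big)\le r\log(1+49\s G)\le4\s K\log(1+49\s G).
\]
Lemmas~\ref{lem:second} and~\ref{lem:dual} now give $\s B\le66\s K+6\s K\log(1+49\s G)$. \qed

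\section{Proofs of Upper Bounds}\label{sec:UB}

\subsection{Proof of Theorem~\ref{th:prod}}

Assume first that $P\ll Q$. Then $1+W$ is almost surely a probability density with respect to $\nu$. Define the convex function
\[
\psi(t)\triangleq\begin{cases}t^2/2,&|t|\le5,\\5|t|-25/2,&|t|>5,\end{cases}
\]
and let $Z\triangleq m\,\E_\nu\psi(W)$. This is a bounded function of $\s X$. We reduce the theorem to a bound on the lower tail of $Z$.

\paragraph{Reduction.} Let $U=\prod_j\sqrt{1+W(Y_j)}$. Clearly $\E_0[U\,|\,\s X]=(\E_\nu\sqrt{1+W})^m$. Under $\pr_1$ and given $\s X$, each $Y_j$ has density $1+W$, so $U>0$ almost surely. Let $w=(1+W)^{-1/2}$ where $1+W>0$, and $w=0$ elsewhere. Put $a_i=\E_\nu[L(X_i,\cdot)w]$ and $a_0=\E_\nu w$; the terms with $a_0$ below are absent if $k=m$. The $Y_j$ are independent given $\s X$ and $\pi$, so
\begin{align*}
\E_1[U^{-1}\,|\,\s X]&=a_0^{m-k}\binom nk^{-1}\sum_{J\subseteq[n],\,|J|=k}\ \prod_{i\in J}a_i
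\le a_0^{m-k}\Big(\frac1n\sum_{i=1}^na_i\Big)^k\\
&\le\Big(\frac{m-k}ma_0+\theta\sum_{i=1}^na_i\Big)^m=\big(\E_\nu\sqrt{1+W}\big)^m .
\end{align*}
The first inequality is Maclaurin's, and the second is the AM--GM inequality. By \eqref{eq:sqrt} and $\psi(t)\le5\min\{t^2,|t|\}$,
\[
\E_\nu\sqrt{1+W}=1-\tfrac12\E_\nu(\sqrt{1+W}-1)^2\le\exp\big(-\E_\nu\psi(W)/60\big).
\]
So $\E_0U$ and $\E_1U^{-1}$ are both at most $\E e^{-Z/60}$. The Markov and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:red}
\s R(\phi_{\s{prod}})\le2\E e^{-Z/60},\qquad e^{-\s B}\le\sqrt{\E_0U\cdot\E_1U^{-1}}\le\E e^{-Z/60}.
\end{equation}

\paragraph{The mean of $Z$.} For $\nu$-almost every $y$, the variables $\xi_i=\theta(L(X_i,y)-1)$ are independent and centered, and $\sum_i\E|\xi_i|\le2n\theta\le2$. Each partial sum therefore lies in $[-4,4]$ with probability at least $1/2$. Since $\psi''=1$ on $(-5,5)$,
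\[
\psi(s+t)-\psi(s)-\psi'(s)t\ge\tfrac12\min\{t^2,|t|\}\,\Ind\{|s|\le4\}.
\]
Take $s=\xi_1+\cdots+\xi_{i-1}$ and $t=\xi_i$, take expectations, and sum over $i$. This gives $\E\psi(W(y))\ge\frac n4\E\min\{\xi_1^2,|\xi_1|\}$. Integrating over $y$, we get $\E Z\ge\s K/4$.

\paragraph{The lower tail of $Z$.} Let $Z_i'$ be the value of $Z$ when $X_i$ is replaced by an independent copy $X_i'$. Put $g=\psi'(W)$, so that $|g|\le5$, and write $(Lg)(x)=\E_\nu[L(x,\cdot)g]$. By convexity of $\psi$,
\[
Z-Z_i'\le\frac kn\big((Lg)(X_i)-(Lg)(X_i')\big)\le10 .
\]
We have $(Lg)^2\le L(g^2)$ by Jensen's inequality, and $\sum_iL(X_i,\cdot)=n+W/\theta$. Hence
\[
\sum_{i=1}^n\E\big[(Z-Z_i')_+^2\,\big|\,\s X\big]\le\frac{2k^2}{n^2}\E_\nu\Big[g^2\Big(2n+\frac W\theta\Big)\Big]\le2m\,\E_\nu\big[g^2(2+|W|)\big]\le28Z .
\]
The last step uses $\psi'(t)^2(2+|t|)\le14\psi(t)$.

The symmetrized modified logarithmic Sobolev inequality \cite[Theorem 6.15]{BLM13} states that, for a function $Z$ of independent variables and every real $\lambda$,
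\[
\lambda\E[Ze^{\lambda Z}]-\E[e^{\lambda Z}]\log\E[e^{\lambda Z}]\le\sum_i\E\big[e^{\lambda Z}\tau\big(-\lambda(Z-Z_i')_+\big)\big],
\]
where $\tau(x)=x(e^x-1)$. Take $\lambda=-t$ with $0<t\le1/10$. Since $\tau(x)\le2x^2$ on $[0,1]$, the right-hand side is at most $56t^2\E[Ze^{-tZ}]$. For $\Phi(t)=-\log\E e^{-tZ}$, the inequality becomes $\Phi-t\Phi'\le56t^2\Phi'$, that is, $(\Phi/t)'\ge-56\Phi'$. Integrating from zero gives $\Phi(t)/t-\E Z\ge-56\Phi(t)$. Thus
\[
\Phi(1/60)\ge\E Z/116\ge\s K/464 .
\]
By \eqref{eq:red}, this proves the bound on the risk, and also $\s B\ge\s K/464$.

\paragraph{General $P$.} Quantize the rows by finite partitions of $\calX$ and $\calY$. The quantized laws satisfy $\tilde P\ll\tilde Q$. By data processing, the case just proved and \eqref{eq:hell},
\[
\s B\ge\frac{nm}{464}\,d_{\s H}^2\big(\tilde Q,(1-\theta)\tilde Q+\theta\tilde P\big).
\]
Rectangles generate the product $\sigma$-field. By martingale convergence, the supremum of this Hellinger distance over all partitions is the unquantized distance. Applying \eqref{eq:hell} again gives $\s B\ge\s K/2784$. \qed

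\subsection{Proof of Theorem~\ref{th:emb}}

We use two classical inequalities.
\begin{itemize}
\item \emph{Geometric Brascamp--Lieb inequality} \cite{Ball89}. Let $v_j\in\R^r$ be finitely many unit vectors, and let $c_j>0$ satisfy $\sum_jc_jv_jv_j^T=I$. Then, for integrable $f_j:\R\to[0,\infty)$,
\[
\int_{\R^r}\prod_jf_j(\ip x{v_j})^{c_j}\,\dd x\le\prod_j\Big(\int_\R f_j\Big)^{c_j}.
\]
\item \emph{Blaschke--Santal\'o inequality} \cite{Sch14}. If $\calC\subset\R^r$ is an origin-symmetric convex body with polar $\calC^\circ$, then $\vol(\calC)\vol(\calC^\circ)$ is at most the squared volume of the Euclidean unit ball. In particular, it is at most $(2\pi e/r)^r$.
\end{itemize}

By uniform approximation, we may assume that $F$ takes finitely many values. Write $\Sigma=\Sigma(F)$. Let $X,X'\sim\mu$ be independent. For each nonzero value $u$ that $F(X)-F(X')$ takes with positive probability, put
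\[
w_u=\tfrac k2\,\pr[F(X)-F(X')=u],\qquad\ell_u=u^T(I+\Sigma)^{-1}u,\qquad c_u=w_u\ell_u .
\]
Then $\sum_uw_uuu^T=\Sigma$, and so $\sum_uc_u=\tr(\Sigma(I+\Sigma)^{-1})\le r$. Since $\|u\|\le2$, the matrix $\Xi=I+\sum_uc_uuu^T$ has trace at most $5r$. Let $N$ be a centered Gaussian vector with covariance $\Xi$, independent of the data, and define
\[
T\triangleq\sum_{i=1}^n\big(F(X_i)-\E_\mu F\big)-\sum_{j=1}^m\big(F(Y_j)-\E_\nu F\big)+N .
\]
Let $p_0$ and $p_1$ be the densities of $T$ under the two hypotheses. By data processing,
\begin{equation}\label{eq:split}
e^{-\s B}\le\int\sqrt{p_0p_1}\le\|p_0\|_\infty^{1/2}\int\sqrt{p_1}.
\end{equation}
We show that $p_0$ is spread out and that $p_1$ is concentrated.

\paragraph{The null density.} Let $\varphi$ be the characteristic function of $F(X)$. Since $n\ge k$,
\[
|\varphi(t)|^n\le\exp\big(-\tfrac k2(1-|\varphi(t)|^2)\big)=\exp\Big(-\sum_uw_u(1-\cos\ip tu)\Big).
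\]
Under $\pr_0$ all summands of $T$ are independent, so Fourier inversion gives
\begin{equation}\label{eq:fourier}
\|p_0\|_\infty\le\frac1{(2\pi)^r}\int e^{-\|t\|^2/2}\prod_u\exp\Big(-\frac{\ip tu^2}2-\frac{1-\cos\ip tu}{\ell_u}\Big)^{c_u}\dd t .
\end{equation}
Define the unit vectors $\hat u=\ell_u^{-1/2}(I+\Sigma)^{-1/2}u$, and take a spectral decomposition $(I+\Sigma)^{-1}=\sum_i\gamma_iv_iv_i^T$. Then
\[
\sum_i\gamma_iv_iv_i^T+\sum_uc_u\hat u\hat u^T=(I+\Sigma)^{-1}+\Sigma(I+\Sigma)^{-1}=I .
\]
In particular, $\sum_i\gamma_i+\sum_uc_u=r$. Substitute $t=(I+\Sigma)^{-1/2}x$ in \eqref{eq:fourier}. The Jacobian is $\det(I+\Sigma)^{-1/2}$, and the integrand becomes
\[
\prod_i\big(e^{-\ip x{v_i}^2/2}\big)^{\gamma_i}\prod_uf_u(\ip x{\hat u})^{c_u},\qquad
f_u(s)=\exp\Big(-\frac{\ell_us^2}2-\frac{1-\cos(\sqrt{\ell_u}\,s)}{\ell_u}\Big).
\]
If $j\in\mathbb Z$ and $|y-2\pi j|\le\pi$, then $y^2\ge\pi^2j^2$ and $1-\cos y\ge2(y-2\pi j)^2/\pi^2$. With $y=\sqrt{\ell_u}\,s$, this gives
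\[
\int f_u\le\ell_u^{-1/2}\sum_{j\in\mathbb Z}e^{-\pi^2j^2/2}\int_\R e^{-2y^2/(\pi^2\ell_u)}\dd y=\sqrt{\pi^3/2}\,\sum_{j\in\mathbb Z}e^{-\pi^2j^2/2}\le2\pi .
\]
Also $\int e^{-s^2/2}\dd s\le2\pi$. By the Brascamp--Lieb inequality, the integral over $x$ is at most $(2\pi)^r$. Therefore
\begin{equation}\label{eq:p0}
\|p_0\|_\infty\le\det(I+\Sigma)^{-1/2}.
\end{equation}

\paragraph{The alternative density.} Under $\pr_{1|\pi}$ we have $T=N+\sum_jD_j$, with one independent centered summand for each matched pair and each unmatched row. This law does not depend on $\pi$. The summands satisfy $\|D_j\|\le4$ and $\sum_j\E\|D_j\|^2\le\calE(F)$. Since $e^x-1-x\le2(\cosh x-1)$,
\[
\log\E_1e^{\ip tT}\le\Psi(t)\triangleq\tfrac12t^T\Xi t+2\sum_j\E\big[\cosh\ip t{D_j}-1\big].
\]
For $\|z\|\le4$, the mean of $\cosh\ip tz-1$ over a standard Gaussian $t$ is $e^{\|z\|^2/2}-1\le200\|z\|^2$. So the Gaussian mean of $\Psi$ is at most $a/2$, where $a\triangleq5r+800\,\calE(F)$. The set $\calC=\{\Psi\le a\}$ is an origin-symmetric convex body. By Markov's inequality its Gaussian measure is at least $1/2$. Hence $\vol(\calC)\ge(2\pi)^{r/2}/2\ge1$.

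Let $\|z\|_*=\max_{t\in\calC}\ip tz$, a norm with unit ball $\calC^\circ$. The usual volume argument gives a set $\calN\subset\calC$ with $|\calN|\le5^r$ and $\calC\subseteq\calN+\frac12\calC$. Then $\frac12\|z\|_*\le\max_{t\in\calN}\ip tz$, and so $\E_1e^{\|T\|_*/2}\le5^re^a$. By the Blaschke--Santal\'o inequality,
\[
\int e^{-\|z\|_*/2}\dd z=2^r\,r!\,\vol(\calC^\circ)\le(4\pi e)^r .
\]
The Cauchy--Schwarz inequality now gives $(\int\sqrt{p_1})^2\le(20\pi e)^re^a$. Together with \eqref{eq:split} and \eqref{eq:p0}, this yields
\[
\s B\ge\tfrac14\log\det(I+\Sigma)-\tfrac a2-\tfrac r2\log(20\pi e),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{th:match}}

By the definitions of $\calG$ and $\kappa$, we have $Q(\calG)\le\theta\kappa$ and $P(\calG^c)\le\kappa\le1$. Let $\ell=\lceil k/2\rceil$. There are at most $(nm)^\ell/\ell!$ matchings of size $\ell$, and under $\pr_0$ the edges of a matching are present independently. The Type-I error is thus at most $(k\kappa)^\ell/\ell!\le e^k\kappa^{k/2}$. A Type-II error requires more than $k/2$ of the planted pairs to fall outside $\calG$. This has probability at most $2^k\kappa^{k/2}$. \qed

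\subsection{Proof of Theorem~\ref{th:main}}

The inequality $\s B\le\frac32\s V$ is Lemma~\ref{lem:second}. Theorem~\ref{th:prod} gives $\s K\le3000\,\s B$. So, for the other inequality, it suffices to prove that
\begin{equation}\label{eq:goal}
\s V\le4\s B+C\s K .
\end{equation}

Suppose that $\s K\le k/2$, and take $r$ and $F$ from Lemma~\ref{lem:dual}. If $r=0$, then \eqref{eq:goal} is immediate. Otherwise Theorem~\ref{th:emb} and $\calE(F)\le48r$ give $\log\det(I+\Sigma(F))\le4\s B+Cr$. Since $r\le4\s K$, \eqref{eq:goal} follows.

Suppose that $\s K>k/2$, and take $M=M_0/2$. Its singular values are at most $1/2$. Lemma~\ref{lem:trunc}, with $\zeta\equiv2^{-1/2}$, then gives $\s V\le k\log(2/\kappa)+\frac43\s K$. By \eqref{eq:lecam} and Theorem~\ref{th:match}, $e^{-2\s B}\le4e^k\kappa^{k/2}$, so $k\log(1/\kappa)\le4\s B+5k$. Hence $\s V\le4\s B+6k+\frac43\s K\le4\s B+14\s K$.

This proves \eqref{eq:goal}. The statements about $\s R^\star$ follow from \eqref{eq:lecam}. \qed

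\subsection{Proofs of Corollaries~\ref{cor:gen} and~\ref{cor:prod}}

We first verify \eqref{eq:UB}. Its first part is Theorem~\ref{th:prod}. For the second, take $F:\Omega\to[-1,1]$ and let $\tilde F=F/\sqrt{1+\calE(F)}$. Then $|\tilde F|\le1$, $\calE(\tilde F)\le1$ and $\Sigma(\tilde F)=\Sigma(F)/(1+\calE(F))$. Apply Theorem~\ref{th:emb} to $\tilde F$ and take the supremum over $F$.

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
By \eqref{eq:UB} and Theorem~\ref{th:LB}, along any subsequence, $\s B\to0$ if and only if $\s K\to0$. This proves the first item. If $\s K+\s G\to\infty$, then $\s B\to\infty$ by \eqref{eq:UB}. Otherwise $\s K+\s G$ is bounded along a subsequence. Since $k\to\infty$, eventually $\s K\le k/2$ along it, and Theorem~\ref{th:LB} shows that $\s B$ stays bounded there.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prod}]
Let $\s B_1$ and $\s V_1$ be the values of $\s B$ and $\s V$ with $p$ in place of $P$. Shuffle each of the $d$ columns of $\s Y$ by an independent uniform permutation. Under either hypothesis, this produces $d$ independent copies of the problem with one feature. Hence $\s B\ge d\s B_1$.

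Conversely, let $v>\s V_1$, and take a kernel $M$ for $p$ whose objective in \eqref{eq:V} is at most $v$. Here $\alpha=1$, so its singular values satisfy $\sum_{i\ge1}s_i^2\le v$ and $s_1^2\le1-e^{-v}$. The kernel $M^{\otimes d}$ is feasible for $P$, and its singular values are the products $s_{i_1}\cdots s_{i_d}$. Apart from the top one, $s_0^d$, each is at most $s_1$, and their squares sum to at most $(1+v)^d-1$. Therefore
\[
\s V\le dv+e^v(e^{dv}-1)\le2(e^{2dv}-1).
\]
Letting $v\downarrow\s V_1$ and applying Theorem~\ref{th:main} to both $P$ and $p$, we get
\[
d\s B_1\le\s B\le3\big(e^{Cd\s B_1}-1\big).
\]
So, along any subsequence, $\s B$ tends to zero or to infinity exactly when $d\s B_1$ does. By \eqref{eq:UB} and Theorem~\ref{th:LB}, $d\s B_1\to0$ if and only if $d\s K_1\to0$. This proves the first item.

If $d\s K_1+\s G_1\to\infty$, then $d\s B_1\to\infty$ by \eqref{eq:UB}. Otherwise, pass to a subsequence on which $d\s K_1+\s G_1$ is bounded, and on which $d$ either tends to infinity or is bounded. In the first case $\s K_1\to0$, so eventually $d\s B_1\le66\,d\s K_1$. In the second case $n\to\infty$, so eventually $d\s B_1\le Cd\s K_1\log(2+\s G_1)$. In both cases $\s B$ stays bounded along the subsequence, and strong detection is impossible.
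\end{proof}

\section{Conclusions and Outlook}

We determined the exponent of the optimal risk, up to universal constants, for every joint distribution, all database sizes and all overlaps. Weak detection is governed by the truncated information $\s K$ alone. As $k\to\infty$, strong detection requires either that $\s K$ diverges, or that the two databases nearly share a bounded statistic, as measured by $\s G$. Several questions remain open.
\begin{enumerate}
\item Our constants are far from sharp. When $\s V$ is of constant order and $P$ varies with $n$, we do not identify the limiting value of $\s R^\star$.
\item The product and matching tests run in polynomial time, given access to $L$. The embedding in Lemma~\ref{lem:dual} depends only on $(P,n,m,k)$, but we make no claim about the cost of finding it. Does a single test with near-quadratic running time attain the exponent $\s V$ up to constants?
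\item All our tests use $P$. For which families of distributions can the same thresholds be reached when $P$ is unknown? The results of \cite{GWX26} show that an unknown parameter can change the threshold.
\end{enumerate}

\end{document}
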